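# How Loose Must Soft Margin Boosting Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

LPBoost solves the linear program over its current hypotheses exactly and can be slow. SoftBoost loosens the constraints and is fast. We ask how much loosening is necessary. The *looseness* of a distribution is the amount by which its maximum edge exceeds the value of the current linear program. For $N$ examples and capping parameter $\nu$, we show that getting within $\delta$ of the maximum soft margin costs a total looseness, summed over all iterations, of
$$\Big(\frac89+o(1)\Big)\frac{\ln(N/\nu)}{\delta}.$$
A new algorithm, LooseBoost, stops within this total however it is divided into small tolerances.

On large samples, no boosting algorithm can do with less as long as its iteration bound is subexponential in that of SoftBoost. The threshold is sharp: with superexponentially many iterations, a vanishing fraction of the total suffices. In particular, solving every linear program to within $\eta\ll\delta$ makes the optimal number of iterations $(\frac89+o(1))\frac{\ln(N/\nu)}{\eta\delta}$, unless $\eta$ is exponentially small.

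## 1 Introduction

Maximizing the soft margin is a linear program with one column per base hypothesis. LPBoost [2] solves it by column generation: it sends the base learner an optimal distribution for the columns received so far. Warmuth, Glocer and Rätsch [14] showed that this can take $\Omega(N/\nu)$ iterations, whereas their SoftBoost algorithm needs only $O(\ln(N/\nu)/\delta^2)$. They concluded that column generation should deliberately stay away from the optimum of the current subproblem. Suboptimal solutions are used for the same reason in large-scale optimization [4].

This advice comes without a quantity. How far from the optimum must one stay, and how often? Can many nearly exact iterations replace a few loose ones, and at what rate?

Earlier work gives upper bounds for particular policies. Entropy Regularized LPBoost [15] and its corrective variant [13] add a multiple of the relative entropy to the objective. If the former is tuned so that its distributions are $\eta$-optimal, for $\eta\ll\delta$, then the analysis in [9] yields about $8\ln(N/\nu)/(\eta\delta)$ iterations. Level methods [6, 1] have similar bounds when the tolerance is a fixed fraction of the current gap.

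The known lower bounds do not address the question. The bound of Klein and Young [5], of order $\ln N/\delta^2$, counts iterations regardless of how accurately the subproblems are solved. The counterexample of [14] and the exponential example for Kelley's method [12] concern exact solutions. The bounds of [17] concern specific regularized methods. We know of no earlier lower bound that covers all algorithms with a given tolerance and grows as the tolerance shrinks.

In this work we show that the *sum* of the suboptimalities is the quantity that matters, and we determine it, including the leading constant. Our upper bound holds for arbitrary schedules of small tolerances, which may be non-monotone and chosen on-line. The lower bound is the main result. It holds for every algorithm, even one that makes a very large number of nearly exact iterations at many different accuracies.

Section 2 fixes the notation, and Section 3 proves the lower bound. Section 4 presents LooseBoost and shows what changes with exponentially many iterations. Section 5 compares the bounds, and Section 6 lists what remains open.

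## 2 Preliminaries

We use the setting of [14]. There are $N$ examples $(x_n,y_n)$ with $y_n\in\{\pm1\}$. A base hypothesis $h$ takes values in $[-1,1]$, and we identify it with the vector $\mathbf u$ given by $u_n=y_nh(x_n)$. A distribution $\mathbf d$ on the examples is *capped* if all $d_n\le1/\nu$, where $1\le\nu<N$. The *edge* of $\mathbf u$ is $\mathbf d\cdot\mathbf u$. Throughout, $0<\delta\le1$, $r_+=\max\{r,0\}$, and
$$L=\ln(N/\nu).$$

In iteration $t$, a boosting algorithm sends a capped distribution $\mathbf d^{t-1}$ to an oracle and receives a hypothesis $\mathbf u^t$. Put
$$\gamma_t(\mathbf d)=\max_{m\le t}\mathbf d\cdot\mathbf u^m,\qquad \gamma_t^*=\min_{\mathbf d\text{ capped}}\gamma_t(\mathbf d),$$
with $\gamma_0(\mathbf d)=-\infty$. The values $\gamma_t^*$ are non-decreasing. By duality, $\gamma_t^*$ is the largest soft margin of a convex combination of the first $t$ hypotheses [14].

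**Assumption on the weak learner** The oracle always returns a hypothesis of edge at least $g$. The algorithm has to reach $\gamma_t^*\ge g-\delta$. Our algorithms do not know $g$ and use the estimate $\widehat\gamma_t=\min_{m\le t}\mathbf d^{m-1}\cdot\mathbf u^m\ge g$. Our lower bound holds even if $g$ is known.

**Looseness** For $t\ge1$, the *looseness* of $\mathbf d^t$ is
$$\lambda_t=\gamma_t(\mathbf d^t)-\gamma_t^*\ge0.$$
A run of $T$ iterations has *total looseness* $\lambda_1+\dots+\lambda_{T-1}$. For LPBoost this total is zero.

## 3 A lower bound on the total looseness

**Theorem 1** *For every $0<\epsilon\le1/200$ there is a $c>0$ with the following property. Suppose that $T\ge2$ and*
$$\delta\le c,\qquad \Lambda:=\ln\frac N{\nu+T}\ge\frac1c,\qquad \ln T\le\frac{c\Lambda}{\delta^2}.\tag{1}$$
*Then there is an oracle with guarantee $g=\delta/\epsilon$ such that every run that reaches $\gamma_{t_0}^*\ge g-\delta$ at an iteration $t_0\le T$ satisfies*
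$$\sum_{t=1}^{t_0-1}\min\{\lambda_t,g\}\ \ge\ (1-16\epsilon)\,\frac89\,\frac\Lambda\delta.$$

The oracle is adaptive, in the manner of the resisting oracles of [11]. For a deterministic algorithm it can be replaced by a fixed oracle for a finite class whose maximum soft margin is exactly $g$. We explain this after the proof.

### 3.1 The examples

We first turn the problem into a Euclidean one. The next lemma is a capped version of known facts about random $\pm1$ polytopes [3, 8]. The use of VC theory for such inclusions follows [10].

We need the following consequence of the sampling bounds of [7]. There is an absolute constant $C$ such that, for any probability measure $P$ on $\{\pm1\}^M$, any $0<\pi\le1/2$ and any $N\ge C(M/\pi)\ln(1/\pi)$, some sequence of $N$ points of $\{\pm1\}^M$ has at least $\pi N/2$ members in every closed halfspace of measure at least $\pi$.

**Lemma 1** *Let $0<\epsilon<1/2$, and let $\Lambda'=\ln\frac N{\nu+M}$ be sufficiently large in terms of $\epsilon$. There are $\mathbf s_1,\dots,\mathbf s_N\in\{\pm1\}^M$ such that every $\boldsymbol\beta\in\mathbb R^M$ with*
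$$\|\boldsymbol\beta\|_\infty\le\epsilon,\qquad \tfrac12\|\boldsymbol\beta\|_2^2\le(1-2\epsilon)\Lambda'$$
*equals $\sum_nq_n\mathbf s_n$ for some capped distribution $\mathbf q$.*

*Proof.* Let $P$ be uniform on $\{\pm1\}^M$, and let $Q$ be the product measure with mean $\boldsymbol\beta$. For $\mathbf a\ne\mathbf0$ put $V=\mathbf a\cdot(\mathbf s-\boldsymbol\beta)$. Since
$$\mathbb E_Q(s_i-\beta_i)^4=(1-\beta_i^2)(1+3\beta_i^2)\le3(1-\beta_i^2)^2,$$
we have $\mathbb E_QV^4\le3(\mathbb E_QV^2)^2$. Hölder's inequality then gives $(\mathbb E_Q|V|)^2\ge\mathbb E_QV^2/3$. As $\mathbb E_QV_+=\mathbb E_Q|V|/2$, Cauchy–Schwarz yields $Q(V\ge0)\ge1/12$.

Under $Q$, the log-likelihood ratio $\ln(Q/P)=\sum_i\ln(1+\beta_is_i)$ has mean
$$\sum_i\sum_{j\ge1}\frac{\beta_i^{2j}}{2j(2j-1)}\le\frac{1+\epsilon}2\|\boldsymbol\beta\|_2^2\le(1-\epsilon)\Lambda'.$$
Its variance is $\sum_i(1-\beta_i^2)\operatorname{artanh}^2\beta_i\le\|\boldsymbol\beta\|_2^2\le2\Lambda'$. By Chebyshev's inequality, for large $\Lambda'$,
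$$P(V\ge0)\ge\Big(\frac1{12}-\frac1{25}\Big)e^{-(1-\epsilon)\Lambda'-5\sqrt{2\Lambda'}}\ge\pi:=e^{-(1-\epsilon/2)\Lambda'}.$$

Now $\pi N=(\nu+M)e^{\epsilon\Lambda'/2}\ge\max\{2\nu,CM\Lambda'\}$. Hence one sequence $\mathbf s_1,\dots,\mathbf s_N$ has at least $\nu$ members in each of the halfspaces $\{V\ge0\}$, for all $\mathbf a$ and $\boldsymbol\beta$. The uniform distribution on those members is capped. So no hyperplane strictly separates $\boldsymbol\beta$ from the compact convex set of capped averages, and $\boldsymbol\beta$ belongs to that set. □

For an affine function $U$ on $\mathbb R^M$, let $\|U\|$ be the sum of the absolute values of its coefficients, including the constant term. If $\|U\|\le1$, then $u_n=U(\mathbf s_n)$ defines a hypothesis. Its edge under $\mathbf d$ is $U(\mathbf z)$, where $\mathbf z=\sum_nd_n\mathbf s_n$.

### 3.2 The oracle

For each level $\theta$, the oracle tries to keep a *witness*: a point at which all returned hypotheses are at most $\theta$. By Lemma 1, a witness remains usable until half its squared norm reaches about $\Lambda$. A query of looseness $\xi$ will be answered so that it costs only the witnesses within about $3\xi$ of the lowest usable level.

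To do this, the oracle needs a function that tells the query apart from the higher witnesses. It obtains one when a certain function $f_a$ is an average of earlier hypotheses. It may be unable to return $f_a$ itself, whose edge can be too small. It therefore supplies $f_a$ as the average of two hypotheses, each with large edge at the time it is returned.

Below, $c$ is sufficiently small in terms of $\epsilon$. In particular $g\le\epsilon$.

**Nodes and coordinates** Let $K=\lceil\log_2T\rceil$. A *node* is a pair $a=(k,b)$ with $0\le k\le K$, where $b$ is a multiple of $\epsilon W$ in $(0,g+4W]$ and $W=2^{-k}g$ is the *width* of the node. For $k\ge1$, its *parent* is $(k-1,b')$, where $b'$ is the least multiple of $2\epsilon W$ that is at least $b+2W$. Thus
$$b+2W\le b'\le b+4W,\tag{2}$$
and the parent is again a node. There are at most $\sum_k(2^k+4)/\epsilon\le20T/\epsilon$ nodes.

We use three coordinate functions $Z_a,X_{a,1},X_{a,2}$ for each node and one coordinate function $Y_t$ for each iteration. So $M\le61T/\epsilon$, and Lemma 1 applies with $\Lambda'\ge\Lambda-\ln(61/\epsilon)\ge(1-\epsilon)\Lambda$. Define the affine functions
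$$\phi_a=\frac\epsilon gZ_a,\qquad f_a=b-W\phi_a,\qquad A_{a,i}=\frac14\sigma_{a,i}X_{a,i}+10g\,\psi_a\quad(i=1,2).$$
Here $\psi_a$ is the function $\phi$ of the parent of $a$, or the constant $1$ if $k=0$. The signs $\sigma_{a,i}$ are set during the run.

During the run, nodes also become *installed*. None is installed at the start. For an installed node, $f_a$ will be the average of two hypotheses already returned.

**The lowest usable level** Each iteration $t$ defines a continuous non-increasing function $v_t\ge0$ on $[0,g]$ with $v_t(g)=0$. It is zero unless a rule below says otherwise. Put
$$B=(1-3\epsilon)^2(1-4\epsilon)\Lambda,\qquad \ell_t=\min\Big\{\theta\in[0,g]:\ \tfrac12\sum_{m\le t}v_m(\theta)^2\le B\Big\}.$$
Then $0=\ell_0\le\ell_1\le\dots<g$.

**The answers** In iteration $t$, write
$$\mathbf z=\sum_nd_n^{t-1}\mathbf s_n,\qquad \ell=\ell_{t-1},\qquad F=\max\{\gamma_{t-1}(\mathbf d^{t-1}),\ \ell+1/T\},\qquad \xi=\xi_t=F-\ell.$$
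Choose a sign $\sigma_t$ with $\sigma_tY_t(\mathbf z)\ge0$. The oracle follows the first rule that applies.

*Rule 1.* If an earlier hypothesis has edge at least $g$, return the earliest such hypothesis.

*Rule 2.* If $\xi\ge\frac49(g-\ell)$, return $g+(1-3\epsilon)\sigma_tY_t$ and put $v_t(\theta)=g-\theta$.

If neither rule applies, then $g-F>\frac54\xi$, and we select a *target* node. Choose $k$ such that $W=2^{-k}g$ satisfies $W\le\xi<2W$. Since $1/T\le\xi<g$, we have $1\le k\le K$. Define $b^*>F$ by
$$\frac1{b^*-F}=\frac1{g-F}+\frac1{2\xi},$$
so that $\frac{10}{13}\xi\le b^*-F\le2\xi$. Round $b^*$ up to a multiple $b$ of $\epsilon W$. The rounding lowers $\xi/(b^*-F)$ by at most $(13/10)^2\epsilon$, and therefore
$$\mu:=\frac\xi{b-F}-\frac\xi{g-F}\in\Big[\frac12-2\epsilon,\ \frac12\Big].\tag{3}$$
In particular $b<g$. The target is $(k,b)$. It satisfies
$$F\le b\le\ell+8W.\tag{4}$$
By (2), each ancestor of the target also satisfies (4), with its own $b$ and $W$.

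*Rule 3.* If the target $a$ is installed, return
$$b+\frac{g-b}{b-F}\,W\phi_a+(1-3\epsilon)\sigma_tY_t,\qquad\text{and put}\quad v_t(\theta)=\frac{g-F}{b-F}(b-\theta)_+.$$

*Rule 4.* Otherwise, let $a$ be the widest uninstalled node among the target and its ancestors. Use the first case that applies.

- (a) If $\phi_a(\mathbf z)\ge9$, return $g(\phi_a-8)$.
- (b) If some $\sigma_{a,i}$ is unset, pick one such $i$, set the sign so that $\sigma_{a,i}X_{a,i}(\mathbf z)\ge0$, and return $f_a+A_{a,i}$.
- (c) If $A_{a,i}(\mathbf z)\le-10g$ for some $i$, pick one such $i$, return $f_a-A_{a,i}$, declare $a$ installed, and record $i(a)=i$.
- (d) Otherwise return $f_a+A_{a,1}+A_{a,2}+30g\,\psi_a$.

Case (c) is reached only after both hypotheses of case (b) have been returned. So $f_a$ is indeed the average of two returned hypotheses, and $f_a(\mathbf z)\le F$ in all later iterations.

### 3.3 Analysis of the oracle

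**Lemma 2** *For every $t\le T$:*

1. *The returned function $U$ satisfies $\|U\|\le1$ and $U(\mathbf z)\ge g$.*
2. *We have $v_t(\theta)\le\frac32g$ on $[\ell_{t-1},g]$, and*
$$\frac12\int_{\ell_{t-1}}^g\frac{v_t(\theta)^2}{(g-\theta)^2}\,d\theta\le\frac{9\min\{\xi_t,g\}}{8(1-4\epsilon)}.$$
3. *For every $\theta\in[\ell_t,g]$ there is a capped $\mathbf q$ with $\gamma_t(\mathbf q)\le\theta$. In particular $\gamma_t^*\le\ell_t$.*

*Proof.* **Part 1.** Rules 1 and 2 are immediate. In Rule 3 we have $W\phi_a(\mathbf z)=b-f_a(\mathbf z)\ge b-F$, so $U(\mathbf z)\ge g$. Since $W/(b-F)\le13/10$, the norm is at most $g+1.3\epsilon+1-3\epsilon\le1$.

In Rule 4 we have $\psi_a(\mathbf z)\ge1$. This is trivial if $a$ has no parent. Otherwise the parent is installed, and (2) and (4) give $\psi_a(\mathbf z)\ge(b'-F)/(2W)\ge1$.

Case (a) clearly has edge at least $g$. In the other cases $f_a(\mathbf z)\ge-9g$. So the edge is at least $-9g+10g$ in (b) and (c), and at least $-9g-20g+30g$ in (d). Finally,
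$$\|g\phi_a\|\le\epsilon,\qquad\|g\psi_a\|\le\epsilon,\qquad\|f_a\|\le6\epsilon,\qquad\|A_{a,i}\|\le\tfrac14+10\epsilon.$$
Hence all four cases have norm at most $\frac12+56\epsilon<1$.

**Part 2.** In Rule 2 we have $v_t\le g$, and the left side equals $(g-\ell)/2\le\frac98\min\{\xi,g\}$. In Rule 3, the function
$$\theta\mapsto\frac{g-F}{b-F}\cdot\frac{b-\theta}{g-\theta}$$
is concave for $\theta<g$. At $\theta=F$ it has value $1$ and slope $-\mu/\xi$. Thus for $\ell\le\theta<g$,
$$\frac{v_t(\theta)}{g-\theta}\le\Big(1-\frac\mu\xi(\theta-F)\Big)_+\le1+\mu\le\frac32.$$
Half the integral of the square of the middle expression over $\theta\ge\ell$ is $\xi(1+\mu)^3/(6\mu)$. By (3) this is at most $9\xi/(8(1-4\epsilon))$, and here $\xi<g$. The other rules have $v_t=0$.

**Part 3.** Consider the state after iteration $t$. For this argument only, treat unset signs as $+1$ and put $i(a)=1$ for uninstalled nodes. We define a witness $\boldsymbol\beta\in\mathbb R^M$ by fixing its $Z$, $X$ and $Y$ coordinates in turn:
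$$\phi_a(\boldsymbol\beta)=\begin{cases}(b-\theta)_+/W&\text{if }b\le\theta+8W,\\0&\text{otherwise,}\end{cases}$$
$$A_{a,i(a)}(\boldsymbol\beta)=0,\qquad A_{a,3-i(a)}(\boldsymbol\beta)=-30g\,\psi_a(\boldsymbol\beta),$$
$$(1-3\epsilon)\sigma_mY_m(\boldsymbol\beta)=-v_m(\theta)\quad(m\le t),\qquad Y_m(\boldsymbol\beta)=0\quad(m>t).$$
All $\phi_a(\boldsymbol\beta)$ and $\psi_a(\boldsymbol\beta)$ lie in $[0,8]$.

We first check that every returned function is at most $\theta$ at $\boldsymbol\beta$. If node $a$ was used in an iteration $m\le t$, then (4) gives $b\le\ell_{m-1}+8W\le\theta+8W$. Hence $f_a(\boldsymbol\beta)=\min\{b,\theta\}$. By substitution, the answers have the following values at $\boldsymbol\beta$:

- Rule 2 gives $\theta$, and Rule 3 gives $\min\{b,\theta\}$.
- Rule 4(a) gives at most $0$.
- Rule 4(b) gives at most $f_a(\boldsymbol\beta)$.
- Rules 4(c) and 4(d) give exactly $f_a(\boldsymbol\beta)$.

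It remains to verify the conditions of Lemma 1. We have $|Z_a(\boldsymbol\beta)|\le8g/\epsilon$ and $|X_{a,i}(\boldsymbol\beta)|\le160g\,\psi_a(\boldsymbol\beta)\le8g/\epsilon$. By Part 2, $|Y_m(\boldsymbol\beta)|\le2g$. Therefore $\|\boldsymbol\beta\|_\infty\le8\delta/\epsilon^2\le\epsilon$.

By (2), the three coordinates of a node vanish unless $|b-\theta|\le14W$. (For $k=0$ this inequality always holds.) At most $29/\epsilon$ nodes of each width satisfy it. The node coordinates thus contribute at most
$$\frac12\cdot3\cdot\frac{29(K+1)}\epsilon\cdot\frac{64\delta^2}{\epsilon^4}\le\epsilon\Lambda$$
to $\frac12\|\boldsymbol\beta\|_2^2$, by the last condition in (1). Since $\theta\ge\ell_t$, the $Y$ coordinates contribute at most $B/(1-3\epsilon)^2=(1-4\epsilon)\Lambda$. The total is at most $(1-3\epsilon)\Lambda\le(1-2\epsilon)\Lambda'$, and Lemma 1 provides $\mathbf q$. □

*Proof of Theorem 1.* By Part 3, $\ell_{t_0}\ge g-\delta$. Fix $\theta\in[0,g-\delta)$, and consider the first $t$ with $\ell_t>\theta$. Then $\frac12\sum_{m\le t}v_m(\theta)^2>B$, and $\ell_{m-1}\le\theta$ for all $m\le t$. Hence
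$$B<\frac12\sum_{m\le t_0:\ \ell_{m-1}\le\theta}v_m(\theta)^2.$$
Divide by $(g-\theta)^2$ and integrate over $[0,g-\delta)$. Part 2 gives
$$\frac{(1-\epsilon)B}\delta\le\frac9{8(1-4\epsilon)}\sum_{m\le t_0}\min\{\xi_m,g\}.$$
We have $\xi_1=1/T$. For $m\ge2$, the inequality $\gamma_{m-1}^*\le\ell_{m-1}$ implies $\xi_m\le\lambda_{m-1}+1/T$. Consequently,
$$\sum_{t=1}^{t_0-1}\min\{\lambda_t,g\}\ge(1-15\epsilon)\frac89\frac\Lambda\delta-1\ge(1-16\epsilon)\frac89\frac\Lambda\delta.\qquad\square$$

For a deterministic algorithm, take as base class the hypotheses returned in the first $T$ iterations together with the constant vector $g\mathbf1$. Rule 1 ensures that repeated queries get the same answer, and all other distributions can be answered with $g\mathbf1$. This is a fixed oracle. Part 3 with $\theta=g$ shows that the maximum soft margin of the class is exactly $g$.

## 4 LooseBoost

Let $\mathbf d^0$ be uniform and let $\Delta(\mathbf d,\mathbf d^0)=\sum_nd_n\ln(Nd_n)$. For a level $\theta\ge\gamma_t^*$, define
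$$\mathbf p_t(\theta)=\operatorname{argmin}\{\Delta(\mathbf d,\mathbf d^0):\ \mathbf d\text{ capped},\ \gamma_t(\mathbf d)\le\theta\},$$
and let $R_t(\theta)\in[0,L]$ be the minimum value. SoftBoost uses the single projection $\mathbf p_t(\widehat\gamma_t-\delta)$. LooseBoost instead averages the projections at the levels just above $\gamma_t^*$, with triangular weights. The triangle mirrors the function $v_t$ of Rule 3.

---

**Algorithm 1** LooseBoost with accuracy $\delta$ and capping parameter $\nu$

1. **Input:** the examples, $\delta$, $\nu$, and tolerances $\eta_1,\eta_2,\ldots\ge0$, which may arrive on-line.
2. **Initialize:** $\mathbf d^0$ uniform.
3. **Do for** $t=1,2,\dots$
   - (a) Query the oracle with $\mathbf d^{t-1}$, receive $\mathbf u^t$, and compute $\widehat\gamma_t$ and $\gamma_t^*$.
   - (b) **If** $\gamma_t^*\ge\widehat\gamma_t-\delta$ **then** stop.
   - (c) If $\eta_t=0$, put $\mathbf d^t=\mathbf p_t(\gamma_t^*)$. Otherwise put
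$$\mathbf d^t=\int_0^{3\eta_t}\omega_t(\tau)\,\mathbf p_t(\gamma_t^*+\tau)\,d\tau,\qquad\omega_t(\tau)=\frac{2(3\eta_t-\tau)}{9\eta_t^2}.$$
4. **Output:** a convex combination of the received hypotheses with soft margin $\gamma_t^*$.

---

### 4.1 Iteration bounds for LooseBoost

At a single level we use the projection argument of [16, 14]. The new step is to add up the progress over all levels.

By Pinsker's inequality, $\Delta(\cdot,\mathbf d^0)$ is $1$-strongly convex on the simplex with respect to $\|\cdot\|_1$. So every capped $\mathbf q$ with $\gamma_t(\mathbf q)\le\theta$ satisfies
$$\Delta(\mathbf q,\mathbf d^0)-R_t(\theta)\ge\tfrac12\|\mathbf q-\mathbf p_t(\theta)\|_1^2.\tag{5}$$
It follows that $\mathbf p_t$ is continuous wherever the monotone function $R_t$ is. The integral in step (c) therefore exists.

**Lemma 3** *Consider any run with $\gamma_T^*<\widehat\gamma_T-\delta$. For $t<T$, put $\Gamma_t=\widehat\gamma_T-\gamma_t^*>\delta$ and $e_t(\theta)=(\mathbf p_t(\theta)\cdot\mathbf u^{t+1}-\theta)_+$. Then for every $D\ge0$,*
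$$\sum_{t=1}^{T-1}\frac1{2\Gamma_t^2}\int_0^De_t(\gamma_t^*+\tau)^2\,d\tau\le(L+2)\Big(\frac1\delta+\frac D{\delta^2}\Big).$$

*Proof.* Fix $\theta$. The iterations $t<T$ with $\gamma_t^*\le\theta$ form an initial segment. For each of them except the last, (5) with $\mathbf q=\mathbf p_{t+1}(\theta)$ and Hölder's inequality give $R_{t+1}(\theta)-R_t(\theta)\ge e_t(\theta)^2/2$. For the last one, $e_t(\theta)\le2$. Hence
$$\frac12\sum_{t<T:\ \gamma_t^*\le\theta}e_t(\theta)^2\le L+2.\tag{6}$$
Integrate (6) over $\theta\le\widehat\gamma_T-\delta+D$ against the weight $\max\{\widehat\gamma_T-\theta,\delta\}^{-2}$. The weight has total mass $1/\delta+D/\delta^2$. The range of integration contains $[\gamma_t^*,\gamma_t^*+D]$, and on that interval the weight is at least $\Gamma_t^{-2}$. □

**Theorem 2** *Let all $\eta_t\le\kappa\delta$, where $\kappa<1$. Then LooseBoost has $\lambda_t\le\eta_t$, and its output has soft margin at least $g-\delta$. It stops no later than the first iteration $T$ for which*
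$$\sum_{t=1}^{T-1}\eta_t>\frac89\cdot\frac{1+3\kappa}{(1-\kappa)^2}\cdot\frac{L+2}\delta.$$

*Proof.* The claim about the output follows from $\widehat\gamma_t\ge g$. Iterations with $\eta_t=0$ have $\lambda_t=0$ and can be ignored. For the others, $\omega_t$ is a probability density with mean $\eta_t$ and $\int\omega_t^2=4/(9\eta_t)$. By convexity, $\mathbf d^t$ is capped and $\gamma_t(\mathbf d^t)\le\gamma_t^*+\eta_t$.

Suppose that the algorithm has not stopped by the end of iteration $T$. For $t<T$,
$$\int_0^{3\eta_t}\omega_t(\tau)\,e_t(\gamma_t^*+\tau)\,d\tau\ge\mathbf d^t\cdot\mathbf u^{t+1}-\gamma_t^*-\eta_t\ge(1-\kappa)\Gamma_t.$$
By Cauchy–Schwarz,
$$\frac1{2\Gamma_t^2}\int_0^{3\eta_t}e_t(\gamma_t^*+\tau)^2\,d\tau\ge\frac98(1-\kappa)^2\eta_t.$$
Lemma 3 with $D=3\kappa\delta$ now shows that $\sum_{t<T}\eta_t$ is at most the stated bound. □

For a constant tolerance $\eta$, the integral can be replaced by a short sum. Round each level up to a multiple of $\eta/j$, so that at most $3j+1$ projections are needed per iteration. Inequality (6) applies at the rounded levels. The same proof then gives $\lambda_t\le(1+1/j)\eta$, and the stopping bound holds with $1-\kappa$ replaced by $1-(1+1/j)\kappa$, provided this is positive.

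### 4.2 Exponentially many iterations

The last condition in (1) is needed, up to the value of $c$. The function $R_t$ varies by at most $L$. So among about $L/\delta^2$ geometrically spaced levels there are two neighbors whose projections are close. A query at the lower one then makes progress at all levels up to the higher one.

**Theorem 3** *Let $r\ge2$ and $J=\lceil32L/\delta^2\rceil$. There is an algorithm that reaches soft margin $g-\delta$ within $2+40(L+2)r^J/\delta^2$ iterations and has total looseness at most*
$$\frac{11(L+2)}{(r-1)\delta}.$$

*Proof.* Put $\tau_j=\frac\delta4r^{-j}$ for $0\le j\le J$, and change step (c) of Algorithm 1 as follows. Choose $j=j_t\in\{1,\dots,J\}$ with
$$R_t(\gamma_t^*+\tau_j)-R_t(\gamma_t^*+\tau_{j-1})\le L/J\le\delta^2/32,$$
and put $\mathbf d^t=\mathbf p_t(\gamma_t^*+\tau_j)$. Such a $j$ exists because the $J$ differences sum to at most $L$. Clearly $\lambda_t\le\tau_j$.

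Suppose that the algorithm has not stopped by the end of iteration $T$, and let $t<T$. For $\tau\in[\tau_j,\tau_{j-1}]$, inequality (5) gives $\|\mathbf d^t-\mathbf p_t(\gamma_t^*+\tau)\|_1\le\delta/4$. Hence
$$e_t(\gamma_t^*+\tau)\ge\Gamma_t-\delta/4-\tau\ge\Gamma_t/2.$$
This interval has length $(r-1)\tau_j$. Lemma 3 with $D=\delta/4$ therefore gives
$$\sum_{t<T}\tau_{j_t}\le\frac{10(L+2)}{(r-1)\delta}.$$
Each term is at least $\tau_J$, which bounds the number of iterations. The last query adds at most $\delta/(4r)$ to the total looseness. □

## 5 Comparison of the bounds

In the asymptotic statements below, $\delta\to0$ and $L\to\infty$. Call an iteration bound $T$ *moderate* if
$$\ln(1+T/\nu)=o(L)\qquad\text{and}\qquad\ln T=o(L/\delta^2).$$
For every $\nu$, including the hard margin case $\nu=1$, any $T=(N/\nu)^{o(1)}$ is moderate. On large samples, meaning $\nu\ge T$, only the second condition matters.

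**Corollary 1** *Let $S(T)$ be the infimum of the worst-case total looseness over all algorithms that always reach soft margin $g-\delta$ within $T$ iterations.*

1. *If $T$ is moderate and $T\delta^2/L\to\infty$, then $S(T)=(\frac89+o(1))L/\delta$.*
2. *If $\delta^2\ln T/L\to\infty$, then $S(T)=o(L/\delta)$.*
3. *Let $\eta=o(\delta)$ and let $L/(\eta\delta)$ be moderate. Among algorithms with all $\lambda_t\le\eta$, the optimal worst-case number of iterations is $(\frac89+o(1))L/(\eta\delta)$.*

*Proof.* For moderate $T$ we have $\Lambda=L-\ln(1+T/\nu)=(1-o(1))L$, and (1) eventually holds for each fixed $\epsilon$. Theorem 1 gives the lower bound in Part 1. Applied with $T=\lceil L/(\eta\delta)\rceil$, it also gives the lower bound in Part 3.

Theorem 2 with constant tolerance $\eta$ gives the upper bound in Part 3. For Part 1, use the tolerance $L/(T\delta)=o(\delta)$. Part 2 follows from Theorem 3 with $r\to\infty$ sufficiently slowly. □

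Arbitrary schedules are characterized up to constant factors.

**Corollary 2** *Let $\eta_1,\dots,\eta_{T-1}\ge0$ and $\Sigma=\sum_t\min\{\eta_t,\delta\}$. If $\Sigma\ge12(L+2)/\delta$, then some algorithm with $\lambda_t\le\eta_t$ always reaches soft margin $g-\delta$ within $T$ iterations. If (1) holds with the constant for $\epsilon=1/200$, and $\Sigma\le\Lambda/(250\delta)$, then no such algorithm exists.*

*Proof.* For the first claim, run LooseBoost with tolerances $\frac14\min\{\eta_t,\delta\}$ and take $\kappa=\frac14$ in Theorem 2. For the second, use Theorem 1 and $\min\{\lambda_t,200\delta\}\le200\min\{\eta_t,\delta\}$. □

Table 1 lists some special cases. Corollary 2 also shows that exact LPBoost steps cannot replace loose ones. Within the range (1), an algorithm needs $\Omega(\Lambda/\delta^2)$ inexact iterations however many exact ones it inserts between them.

| Tolerance $\eta_t$ | Optimal worst-case number of iterations |
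|---|---|
| constant $\eta=o(\delta)$ with $\ln(1/\eta)=o(L/\delta^2)$ | $(\frac89+o(1))\,L/(\eta\delta)$ |
| $\delta t^{-\alpha}$ for fixed $0\le\alpha<1$ | $\Theta\big((L/\delta^2)^{1/(1-\alpha)}\big)$ |
| $1/t$ | $\exp(\Theta(L/\delta))$ |

Table 1: The cost of solving the $t$-th linear program to within $\eta_t$, on large samples. Here $L=\ln(N/\nu)$.

## 6 Conclusion

The advice of [14] to loosen the constraints has a precise quantitative form. In the worst case, a boosting algorithm must accumulate a total looseness of $(\frac89+o(1))\ln(N/\nu)/\delta$, and it may divide this amount into small tolerances in any way it likes. Halving every tolerance doubles the number of iterations. On large samples, this trade-off breaks down only when the number of iterations becomes exponential in $\ln(N/\nu)/\delta^2$.

Three questions remain. First, our oracle returns real-valued hypotheses of edge at least $g$, as the model of [14] permits, but not necessarily hypotheses of maximum edge. We do not know whether a maximum-edge oracle allows less looseness. Second, for $\nu=1$ and $T=N^\alpha$ with fixed $0<\alpha<1$, our bounds differ by the factor $1-\alpha$. Third, we have not determined how fast $S(T)$ decays beyond the exponential threshold.
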